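\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eff}{eff}

\title{Newton--Muon Without Exact Isotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Su showed that on a Kronecker-factored quadratic, the Newton--Muon direction $\msgn(G(ZZ^\top)^{-1})$ is parallel to the Newton step, provided that the displacement $D=W-W^\star$ satisfies $DD^\top\propto I$. This condition fails for a Gaussian displacement and for every tall layer. We remove it and determine exactly how well one gradient can locate the Newton step when the output curvature is unknown and arbitrarily ill conditioned. If the displacement is isotropic only in distribution, then for every layer shape a minimax update in mean squared Frobenius error is
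\[
W\leftarrow W-U\diag(\mu_1,\dots,\mu_r)V^\top .
\]
Here $U$ and $V$ hold the ordered singular vectors of $G(ZZ^\top)^{-1}$, and $\mu_i$ is the expected $i$-th diagonal entry of the Cholesky factor of $DD^\top$. Under exact isotropy the weights are equal, and the theorem of Du and Su is recovered. If instead the orientation of $D$ is adversarial, then Newton--Muon itself is minimax, with worst-case squared error exactly $\tr(DD^\top)-m\det(DD^\top)^{1/m}$. For an $m\times n$ Gaussian displacement, both updates achieve a fraction of order $\min\{1,\sqrt{n/m}\}$ of Newton's loss decrease for every curvature, and no curvature-free update guarantees a better order.
\end{abstract}

\section{Introduction}

Optimizers that treat the weights of a layer as a matrix are now widely used to train language models. The best known is Muon \citep{jordan2024}, which builds on spectral descent \citep{carlson2015}. To minimize a loss $f(W)$ over $W\in\R^{m\times n}$, it takes a compact singular value decomposition (SVD) $G=USV^\top$ of the gradient and steps along $\msgn(G)\coloneqq UV^\top$.

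\citet{du2026} connected this operation to Newton's method. Let $Z\in\R^{n\times N}$ hold the inputs of the layer, put $K\coloneqq ZZ^\top/N$, and let $H\in\R^{m\times m}$ be the curvature in the output space. They model the change $f(W-Q)-f(W)$ by the triplet quadratic surrogate
\begin{equation}\label{eq:J}
J(Q)\coloneqq-\tr(QG^\top)+\tfrac12\tr(HQKQ^\top),
\end{equation}
whose Hessian has the Kronecker form used in K-FAC \citep{martens2015}. Its minimizer $Q^\star$, the Newton step, depends on the unknown matrix $H$. Let $W^\star$ be the optimal weight and $\Sigma_W\coloneqq(W-W^\star)(W-W^\star)^\top$. Their main result \citep[Theorem~1]{du2026} is the implication
\begin{equation}\label{eq:DuSu}
\Sigma_W\propto I_m\quad\Longrightarrow\quad Q^\star\propto\msgn(GK^{-1}).
\end{equation}
The direction on the right does not involve $H$, and it defines the Newton--Muon optimizer.

The motivation for the hypothesis in \eqref{eq:DuSu} is that the displacement has no preferred direction on average. The hypothesis itself is much stronger. A square Gaussian matrix has no preferred direction, yet its condition number is of order $n$ \citep{edelman1988}. For $m>n$, as Du and Su point out, no nonzero displacement satisfies the hypothesis. This leaves two questions. How far can Newton--Muon be from the Newton step? And can another update, built from the same information, come closer?

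We answer both questions exactly, for all $m$ and $n$ and with no bound on the condition number of $H$ or $K$. Our starting point is a deterministic inequality. Suppose for the moment that $\Sigma_W$ is invertible. Write it in an eigenbasis of $H$, ordered by decreasing curvature, and let $L$ be its lower triangular Cholesky factor. If $GK^{-1}=USV^\top$ with decreasing singular values, then
\begin{equation}\label{eq:intro}
\big\|U\diag(q)V^\top-Q^\star\big\|_F\le\big\|\diag(q)-L\big\|_F
\qquad\text{for all }q_1\ge\dots\ge q_m\ge0 .
\end{equation}
The eigenvalues of $H$ have disappeared from the right-hand side. The case $L=cI_m$, $q=(c,\dots,c)$ is \eqref{eq:DuSu}.

Inequality \eqref{eq:intro} suggests taking $q$ to be the expected diagonal of $L$. We call the resulting update \emph{weighted Newton--Muon}. Our main theorem states that, for a displacement with any rotation-invariant distribution of fixed rank and finite second moment, this update is exactly minimax among all functions of $G$ and $Z$. A second theorem drops the randomness as well: when only the singular values of the displacement are prescribed, unweighted Newton--Muon is exactly minimax.

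As an illustration, take a large square Gaussian displacement and the least favorable curvature. One step of weighted Newton--Muon removes $1/2$ of the expected squared distance to $W^\star$, which is optimal. Newton--Muon removes $4/9$. Any update that ignores $Z$, standard Muon included, removes at most $1/n$ for the least favorable inputs. For other isotropic distributions, the ratio between the first two fractions can be arbitrarily close to $m$.

\subsection{Structure of the Paper}

Section~\ref{sec:derivation} proves \eqref{eq:intro} for all shapes and ranks, and derives weighted Newton--Muon and its optimality. Section~\ref{sec:worst} treats a displacement with arbitrary orientation. Section~\ref{sec:loss} bounds the one-step decrease of the loss. Section~\ref{sec:discussion} describes what remains open. Appendix~\ref{app:lf} constructs the curvature used in the lower bounds.

\subsection{Related Work}

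\paragraph{One-step analysis of Muon.}
Orthogonalized updates have been compared with other directions through local models by \citet{su2025} and \citet{davis2025}. Besides proving \eqref{eq:DuSu}, \citet{du2026} study square Gaussian displacements by simulation and by a random matrix approximation. For $H=K=I$ they obtain the fraction $64/(9\pi^2)$ of Newton's decrease. We show that this value is the worst case for Newton--Muon over all $H$ and $K$.

The closest later work we know is that of \citet{shulgin2026}, who consider $K=I$. For a displacement of full row rank and condition number $\chi$, they prove that the polar step with line search is exact if and only if $\chi=1$. They also prove that it achieves at least the fraction $\max\{\lambda_{\min}(H)/\tr H,\,4\chi/(1+\chi)^2\}$ of Newton's decrease. For a square Gaussian displacement both terms are $O(1/n)$ in probability, whereas our guarantees are constant. Proposition~\ref{prop:kant} extends their second term to every $K$. Multi-step behavior on structured problems is studied by \citet{ma2026} and \citet{gonon2026}.

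\paragraph{Reshaping the spectrum.}
Several variants of Muon keep the singular vectors of the gradient and assign unequal singular values; see \citet{shumaylov2026}. The weights derived here depend only on the position of a singular value in the ordering, and they are obtained as the solution of a minimax problem.

\paragraph{Minimax covariance estimation.}
For a Gaussian displacement, the columns of $GK^{-1}$ form a sample with covariance $H^2$, and we borrow several ideas from covariance estimation. \citet{james1961} obtained a minimax covariance estimator by reweighting a Cholesky factor, and \citet{dey1985} studied the same weights applied to ordered sample eigenvalues. \citet{takemura2005} used widely separated population eigenvalues to study minimaxity. Averaging over a symmetry group to bound a minimax risk is also classical. Our target and loss are different, and our upper bound holds for each realization, so it needs no Gaussian assumption. The hard instance in Section~\ref{sec:worst} is the geometric mean decomposition \citep{jiang2005}.

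\section{Derivation of Weighted Newton--Muon}\label{sec:derivation}

In this section we cast the computation of the Newton step as an estimation problem, bound the error of a family of updates, and identify a minimax update within that family.

\subsection{Triplet Quadratic Surrogate}

Write $D\coloneqq W-W^\star$, so that $\Sigma_W=DD^\top$, and let $\ip{A}{B}\coloneqq\tr(AB^\top)$. Throughout the paper we work under the model of \citet{du2026}.

\begin{assumption}\label{as:model}
The matrices $H$ and $K$ are positive definite, and $G=HDK$.
\end{assumption}

The minimizer of \eqref{eq:J} is then $Q^\star=H^{-1}GK^{-1}=D$. In particular, $\|Q-Q^\star\|_F$ is the distance from the next iterate $W-Q$ to $W^\star$. For fixed $Z$, observing $G$ is the same as observing
\[
X\coloneqq GK^{-1}=HD .
\]
A \emph{rule} is any measurable map $X\mapsto\cQ(X)\in\R^{m\times n}$. It may depend on $Z$ and on what is assumed about $D$, but not on $H$.

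Let $r\ge1$ be the rank of $D$, and let $X=\sum_{i\le r}\sigma_iu_iv_i^\top$ be an SVD with $\sigma_1\ge\dots\ge\sigma_r>0$. For $q_1\ge\dots\ge q_r\ge0$, define
\[
\msgn_q(X)\coloneqq\sum_{i\le r}q_iu_iv_i^\top .
\]
Constant weights $q_i=\eta$ give Newton--Muon with learning rate $\eta$. To resolve ties, we choose the $u_i$ as measurable functions of $XX^\top$ and set $v_i=X^\top u_i/\sigma_i$. Then $\msgn_q(XP)=\msgn_q(X)P$ for every orthogonal $P$.

We use two standard facts \citep{bhatia1997}. The square root is operator monotone: $0\preceq A\preceq B$ implies $A^{1/2}\preceq B^{1/2}$. Von Neumann's trace inequality states that $\ip{A}{B}\le\sum_i\sigma_i(A)\sigma_i(B)$, with singular values in decreasing order.

\subsection{Distance to the Newton Step}

Given an orthonormal basis $o_1,\dots,o_m$ of $\R^m$, define the \emph{pivots} of $D$ in this basis by
\[
\ell_j\coloneqq\operatorname{dist}\big(D^\top o_j,\ \operatorname{span}\{D^\top o_1,\dots,D^\top o_{j-1}\}\big).
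\]
They depend only on the Gram matrix $(o_i^\top\Sigma_Wo_j)_{i,j}$, and its leading $k\times k$ minor equals $(\ell_1\cdots\ell_k)^2$. When $r=m$, the pivots form the diagonal of its Cholesky factor.

The next result makes no assumption on $D$. For $r=m$, its second conclusion is \eqref{eq:intro}.

\begin{proposition}\label{prop:pivot}
Let $o_1,\dots,o_m$ be orthonormal eigenvectors of $H$ with eigenvalues $h_1\ge\dots\ge h_m$, and let $\ell_j$ be the pivots of $D$ in this basis. Then
\begin{equation}\label{eq:major}
\sum_{i\le k}u_i^\top Dv_i\ \ge\ \sum_{i\le k}\ell_i\qquad\text{for }k=1,\dots,r .
\end{equation}
Consequently, for all $q_1\ge\dots\ge q_r\ge0$,
\begin{equation}\label{eq:path}
\|\msgn_q(X)-Q^\star\|_F^2\ \le\ \tr\Sigma_W-2\sum_{i\le r}q_i\ell_i+\sum_{i\le r}q_i^2 .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:pivot}]
Fix $k\le r$ and set
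\[
R\coloneqq(XX^\top)^{1/2},\qquad R_k\coloneqq\sum_{i\le k}\sigma_iu_iu_i^\top,\qquad P_k\coloneqq\sum_{i\le k}u_iu_i^\top,\qquad E_p\coloneqq\sum_{j>p}o_jo_j^\top .
\]
We first prove that
\begin{equation}\label{eq:tail}
\tr(E_pR_k)\ \ge\sum_{p<j\le k}h_j\ell_j\qquad\text{for }p=0,\dots,m-1 .
\end{equation}
For $p\ge k$ the sum is empty and the trace is nonnegative, so assume $p<k$.

Let $g_1,\dots,g_m$ be the Gram--Schmidt vectors of $D^\top o_1,\dots,D^\top o_m$, with $g_j=0$ when $\ell_j=0$. Then $o_j^\top Xg_j=h_j\ell_j$. Let $\Pi$ be the orthogonal projector onto the complement of $\operatorname{span}\{D^\top o_1,\dots,D^\top o_p\}$. It satisfies $o_j^\top X\Pi=0$ for $j\le p$ and $\Pi g_j=g_j$ for $j>p$.

Put $B\coloneqq(X\Pi X^\top)^{1/2}$. Operator monotonicity gives $B\preceq R$. The range of $B$ lies in that of $E_p$. Hence there is an orthogonal projector $F\preceq E_p$ of rank $k-p$ such that $\tr(FB)$ is the sum of the $k-p$ largest singular values of $X\Pi$. The matrix $\sum_{p<j\le k}o_jg_j^\top$ has rank at most $k-p$ and operator norm at most one. By von Neumann's inequality,
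\begin{equation}\label{eq:FR}
\tr(FR)\ \ge\ \tr(FB)\ \ge\sum_{p<j\le k}o_j^\top X\Pi g_j=\sum_{p<j\le k}h_j\ell_j .
\end{equation}

Next, write $R_k=(R-\sigma_kI)_++\sigma_kP_k$, where $(\cdot)_+$ is the positive part of a symmetric matrix. Since $E_p\succeq F$, and since $(R-\sigma_kI)_+$ dominates both $0$ and $R-\sigma_kI$,
\[
\tr\big(E_p(R-\sigma_kI)_+\big)\ \ge\ \tr\big(F(R-\sigma_kI)_+\big)\ \ge\ \tr(FR)-(k-p)\sigma_k .
\]
Also $\tr(E_pP_k)\ge k-p$, because $I-E_p$ is a projector of rank $p$. Adding the two contributions gives $\tr(E_pR_k)\ge\tr(FR)$. Together with \eqref{eq:FR}, this proves \eqref{eq:tail}.

Now expand $H^{-1}=\sum_{p=0}^{m-1}c_pE_p$, where $c_0=1/h_1$ and $c_p=1/h_{p+1}-1/h_p\ge0$ for $p\ge1$. Since $Dv_i=\sigma_iH^{-1}u_i$ and $\sum_{p<j}c_p=1/h_j$,
\[
\sum_{i\le k}u_i^\top Dv_i=\tr(H^{-1}R_k)=\sum_{p}c_p\tr(E_pR_k)\ \ge\ \sum_{j\le k}h_j\ell_j\sum_{p<j}c_p=\sum_{j\le k}\ell_j .
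\]
This is \eqref{eq:major}. Multiply it by $q_k-q_{k+1}\ge0$, with $q_{r+1}=0$, and sum over $k$ to obtain $\sum_iq_iu_i^\top Dv_i\ge\sum_iq_i\ell_i$. Then \eqref{eq:path} follows from
\begin{equation}\label{eq:expand}
\|\msgn_q(X)-D\|_F^2=\tr\Sigma_W-2\sum_{i\le r}q_i\,u_i^\top Dv_i+\sum_{i\le r}q_i^2 .
\end{equation}
\end{proof}

The bound becomes an equality in the limit where the eigenvalues of $H$ move far apart. If $H$ is also suitably randomized, the gradient reveals nothing more that a rule could use. The following lemma, proved in Appendix~\ref{app:lf}, makes both statements precise.

Call $C\in\R^{m\times n}$ a \emph{triangular form} if it has rank $r$, $C_{ij}=0$ for $j>i$, and $C_{11},\dots,C_{rr}>0$. If the first $r$ pivots of $D$ in the standard basis are positive, Gram--Schmidt gives $D=CP_0^\top$, where $P_0$ is orthogonal and $C$ is a triangular form with $C_{ii}=\ell_i$.

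\begin{lemma}[Least favorable curvature]\label{lem:lf}
\leavevmode
\begin{enumerate}
\item[(i)] Let $C$ be a triangular form and $H_0=\diag(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$. As $\varepsilon\downarrow0$, the singular vectors of $H_0C$ satisfy $u_i^\top Cv_i\to C_{ii}$ for $i\le r$.
\item[(ii)] Let $C$ be a random triangular form with $\E\|C\|_F^2<\infty$, and let $\delta>0$. There is a random diagonal $H_0\succ0$, independent of $C$, with the following property. Let $O$ and $P$ be independent Haar orthogonal matrices, independent of $(C,H_0)$, and put $H=OH_0O^\top$ and $D=OCP^\top$. Then every rule satisfies
\[
\E\|\cQ(HD)-D\|_F^2\ \ge\ \E\|C\|_F^2-\sum_{i\le r}(\E C_{ii})^2-\delta .
\]
\end{enumerate}
\end{lemma}

\subsection{Weighted Newton--Muon}

We now require isotropy only of the distribution of $\Sigma_W$. Its eigenvalues may be as unequal as one likes. The matrix $H$ is deterministic and unknown.

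\begin{assumption}\label{as:iso}
The displacement $D$ is random, has rank $r$ almost surely, and satisfies $M\coloneqq\E\|D\|_F^2<\infty$. For every orthogonal $O$, the matrices $O\Sigma_WO^\top$ and $\Sigma_W$ have the same distribution.
\end{assumption}

Under this assumption the distribution of the pivots does not depend on the basis. Define
\[
\mu_i\coloneqq\E\ell_i\quad(i\le r),\qquad \bar\mu\coloneqq\frac1r\sum_{i\le r}\mu_i .
\]
These weights are nonincreasing. Indeed, $\ell_{i+1}$ is at most the distance from $D^\top o_{i+1}$ to the span of $D^\top o_2,\dots,D^\top o_i$, and this distance is distributed as $\ell_i$. Weighted Newton--Muon is the update
\[
W\leftarrow W-\msgn_\mu(GK^{-1}).
\]
We call $D$ \emph{right invariant} if $DP$ is distributed as $D$ for every orthogonal $P$. This property is needed below only for the lower bound.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model} and~\ref{as:iso} hold, with arbitrary $m$, $n$ and $K$. For all $q_1\ge\dots\ge q_r\ge0$,
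\begin{equation}\label{eq:risk}
\sup_{H\succ0}\ \E\|\msgn_q(GK^{-1})-Q^\star\|_F^2=M-\sum_{i\le r}\mu_i^2+\sum_{i\le r}(q_i-\mu_i)^2 .
\end{equation}
If $D$ is also right invariant, then weighted Newton--Muon is minimax among all rules:
\begin{equation}\label{eq:minimax}
\inf_{\cQ}\ \sup_{H\succ0}\ \E\|\cQ(GK^{-1})-Q^\star\|_F^2=M-\sum_{i\le r}\mu_i^2 .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking expectations in \eqref{eq:path} shows that the left side of \eqref{eq:risk} is at most the right side.

For the converse, note that a uniformly random $r$-dimensional subspace almost surely meets a fixed $(m-r)$-dimensional subspace only at the origin. Apply this to the kernel of $\Sigma_W$. By Assumption~\ref{as:iso}, the first $r$ pivots in the standard basis are almost surely positive. Thus $D=CP_0^\top$ for a random triangular form $C$ with $\E C_{ii}=\mu_i$ and $CC^\top=\Sigma_W$.

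Take $H=\diag(\varepsilon,\dots,\varepsilon^m)$. The rotation $P_0$ does not affect the numbers $u_i^\top Dv_i$, so they converge to $C_{ii}$ by Lemma~\ref{lem:lf}(i). They are bounded by $\|D\|_F$. Dominated convergence in \eqref{eq:expand} now gives \eqref{eq:risk}.

The choice $q=\mu$ proves one inequality in \eqref{eq:minimax}. For the other, apply Lemma~\ref{lem:lf}(ii) to $C$. Conditionally on $(O,H_0)$, the matrix $OCP^\top$ is right invariant, and its Gram matrix $O\Sigma_WO^\top$ is distributed as $\Sigma_W$. Two matrices with the same Gram matrix differ by an orthogonal right factor, so a right invariant distribution is determined by that of the Gram matrix. Hence $OCP^\top$ is distributed as the original $D$ and is independent of $H=OH_0O^\top$.

The expectation in Lemma~\ref{lem:lf}(ii) is therefore an average over $H$ of the risks in \eqref{eq:minimax}. Their supremum is at least this average. Letting $\delta\downarrow0$ completes the proof.
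\end{proof}

If $\Sigma_W=c^2I_m$ for a constant $c>0$, then $\mu_i=c$ and $M=mc^2$. The error in \eqref{eq:risk} vanishes at $q=\mu$, which is \eqref{eq:DuSu}. In essentially every other case the weights give a strict improvement.

\begin{corollary}[Cost of equal weights]\label{cor:equal}
Under Assumptions~\ref{as:model} and~\ref{as:iso}, the fixed learning rate that minimizes the worst-case error of Newton--Muon is $\bar\mu$. The resulting error exceeds that of weighted Newton--Muon by $\sum_i(\mu_i-\bar\mu)^2$. For $r\ge2$, this excess is zero if and only if $\Sigma_W\propto I_m$ almost surely.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
The first two claims follow from \eqref{eq:risk}. If $\Sigma_W\propto I_m$, all pivots are equal. Conversely, $\ell_2\le\|D^\top o_2\|$ and $\E\|D^\top o_2\|=\mu_1$, so $\mu_1=\mu_2$ forces $o_1^\top\Sigma_Wo_2=0$ almost surely. This holds simultaneously for a countable dense set of orthonormal pairs, and hence for all such pairs. Therefore $\Sigma_W\propto I_m$.
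\end{proof}

\paragraph{Gaussian displacement.}
Let $D$ have independent $\mathcal N(0,1)$ entries, as in the simulations of \citet{du2026}. Given the earlier rows, the $i$-th row has a standard Gaussian component in a space of dimension $n-i+1$. Thus $\ell_i\sim\chi_{n-i+1}$. Since $\operatorname{Var}\chi_k\le1$ by the Gaussian Poincar\'e inequality,
\[
\sqrt{n-i}\ \le\ \mu_i\ \le\ \sqrt{n-i+1},\qquad i\le r=\min\{m,n\}.
\]
A different variance only rescales the weights, and so acts as the learning rate. For $m\le n$, the minimax error lies between $m(m-1)/2$ and $m(m+1)/2$, out of a total $M=mn$. The upper value is the number of free parameters in $H$. As $m=n\to\infty$, we have $\sum_i\mu_i^2/M\to1/2$ and $m\bar\mu^2/M\to4/9$. These are the fractions quoted in the introduction.

\paragraph{Spiked displacement.}
Let $2\le m\le n$ and $\Sigma_W=\theta\theta^\top+\delta^2(I-\theta\theta^\top)$, with $\theta$ uniform on the unit sphere and $0<\delta<1$. Then $\ell_1^2=\theta_1^2+\delta^2(1-\theta_1^2)$, $\ell_2\le1$, and $\ell_1\ell_2\le\delta$. As $\delta\downarrow0$, it follows that $\mu_1\to\E|\theta_1|$ and $\mu_2,\dots,\mu_m\to0$. The ratio of the two guaranteed reductions, $\sum_i\mu_i^2/(m\bar\mu^2)$, tends to $m$.

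\medskip
Theorem~\ref{thm:main} allows a rule to know $K$. The next result shows that this knowledge cannot be replaced by any processing of the gradient alone. It applies in particular to standard Muon.

\begin{proposition}[The input second moment is necessary]\label{prop:muon}
Let Assumptions~\ref{as:model} and~\ref{as:iso} hold, and let $D$ be right invariant. Every measurable function $\cQ$ of $G$ alone satisfies
\[
\sup_{H,K\succ0}\E\|\cQ(G)-Q^\star\|_F^2\ \ge\ \Big(1-\frac{r}{mn}\Big)M .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:muon}]
As in the proof of Theorem~\ref{thm:main}, the distribution of $D$ is invariant under orthogonal maps on both sides. Let $C$ have this distribution. Its first $r$ rows are almost surely independent, so by right invariance its leading principal minors of orders $1,\dots,r$ are almost surely nonzero.

Let $H_0=\diag(\varepsilon,\dots,\varepsilon^m)$ and $K_0=\diag(\varepsilon,\dots,\varepsilon^n)$. With independent Haar matrices $O$ and $P$, put $H=OH_0O^\top$, $K=PK_0P^\top$ and $D=OCP^\top$. Then $D$ has the required distribution, is independent of $(H,K)$, and gives $G=O(H_0CK_0)P^\top$.

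By Lemma~\ref{lem:sym}(i) in the appendix and Jensen's inequality, the risk averaged over $(H,K)$ is at least $M-\sum_{i\le r}\E(u_i^\top Cv_i)^2$, where $u_i,v_i$ are the singular vectors of $H_0CK_0$. By Lemma~\ref{lem:graded} and dominated convergence, each term of the sum tends to $\E C_{ii}^2=M/(mn)$ as $\varepsilon\downarrow0$.
\end{proof}

\section{Worst-Case Analysis of Newton--Muon}\label{sec:worst}

During training, the displacement may become correlated with the curvature. In this section we therefore make no distributional assumption. Fix $s_1\ge\dots\ge s_m\ge0$, of which $r$ are nonzero, with $1\le r\le n$. Let $\mathcal D(s)$ be the set of $m\times n$ matrices $D$ for which $\Sigma_W$ has eigenvalues $s_1^2,\dots,s_m^2$. An adversary chooses $H$ and $D\in\mathcal D(s)$ together. Equal weights are now optimal, whatever the spectrum.

\begin{theorem}\label{thm:worst}
Let $\gamma\coloneqq(s_1\cdots s_m)^{1/m}$. Under Assumption~\ref{as:model},
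\[
\inf_{\cQ}\ \sup_{H\succ0,\ D\in\mathcal D(s)}\|\cQ(GK^{-1})-Q^\star\|_F^2=\sum_{i\le m}s_i^2-m\gamma^2=\tr\Sigma_W-m(\det\Sigma_W)^{1/m}.
\]
The infimum is attained by the Newton--Muon step $\gamma\cdot\msgn(GK^{-1})$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
If $r<m$, then $\gamma=0$ and the zero step has the stated error. If $r=m$, the pivots in any basis have product $\gamma^m$, so $\sum_i\ell_i\ge m\gamma$. Inequality \eqref{eq:path} with $q_i=\gamma$ then gives the upper bound.

For the lower bound, fix $D_0\in\mathcal D(s)$ and put $\Sigma=D_0D_0^\top$. Once a unit vector $o_1$ with $\ell_1=\|D_0^\top o_1\|>0$ is chosen, the remaining pivots are those of the Schur complement. This is the quadratic form
\[
o\mapsto o^\top\Sigma o-(o^\top\Sigma o_1)^2/\ell_1^2\qquad\text{on }o_1^\perp .
\]
It has rank $r-1$ and determinant $\det\Sigma/\ell_1^2$. Moreover, $\ell_1$ can be given any value in $[s_m,s_1]$.

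If $r=m$, choose $\ell_1=\gamma$. The Schur complement has determinant $\gamma^{2(m-1)}$, so by induction there is a basis in which every pivot equals $\gamma$. If $r<m$, then $s_m=0$, and the same induction gives a basis in which $\ell_1,\dots,\ell_r$ are positive and as small as we wish.

Let $C\in\mathcal D(s)$ be the triangular form of $D_0$ written in this basis. Apply Lemma~\ref{lem:lf}(ii) to this deterministic $C$. Since $OCP^\top$ always lies in $\mathcal D(s)$, the worst-case error of every rule is at least $\sum_is_i^2-\sum_{i\le r}\ell_i^2-\delta$. Letting $\delta\downarrow0$, and letting the pivots tend to zero when $r<m$, proves the claim.
\end{proof}

The relative minimax error is one minus the ratio of the geometric and arithmetic means of the eigenvalues of $\Sigma_W$. It vanishes exactly under the hypothesis of \eqref{eq:DuSu}. For a tall layer it equals one, so no rule can guarantee any reduction in distance against this adversary. Some further hypothesis, such as Assumption~\ref{as:iso}, is therefore necessary when $m>n$.

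\section{One-Step Analysis of the Loss}\label{sec:loss}

So far we have measured the distance to the Newton step. We now turn to the decrease of the surrogate.

\subsection{Quadratic Score}

Define
\[
\Delta(Q)\coloneqq-2J(Q)=\|H^{1/2}DK^{1/2}\|_F^2-\|H^{1/2}(D-Q)K^{1/2}\|_F^2 .
\]
The quadratic score of \citet{du2026} is $\max_\eta\Delta(\eta Q)$. Every lower bound on $\Delta$ below is thus also a lower bound on their score.

We begin with the setting of Section~\ref{sec:worst}. For $K=I$ and exact line search, the inequality in the next result is due to \citet{shulgin2026}.

\begin{proposition}\label{prop:kant}
Let $s_m>0$ and $\eta=2s_1s_m/(s_1+s_m)$. For all $H,K\succ0$ and $D\in\mathcal D(s)$,
\[
\Delta\big(\eta\msgn(X)\big)\ \ge\ \frac{4s_1s_m}{(s_1+s_m)^2}\,\Delta(Q^\star).
\]
No rule satisfies this inequality with a larger constant for all such $H$, $K$ and $D$.
\end{proposition}

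\begin{proof}[Proof of Proposition~\ref{prop:kant}]
Put $\rho=(s_1-s_m)/(s_1+s_m)$, so that the constant is $1-\rho^2$. Write $X=RQ$ with $Q=\msgn(X)$ and $R^2=H\Sigma_WH$. Operator monotonicity gives $s_mH\preceq R\preceq s_1H$. Thus $A\coloneqq H^{-1/2}RH^{-1/2}$ has its spectrum in $[s_m,s_1]$. Since $H^{1/2}D=AH^{1/2}Q$,
\[
H^{1/2}(D-\eta Q)K^{1/2}=(I-\eta A^{-1})H^{1/2}DK^{1/2}.
\]
The matrix $I-\eta A^{-1}$ has operator norm at most $\rho$, which proves the inequality.

For optimality, let $t=(t_1,\dots,t_m)$ list the $s_i$ in either decreasing or increasing order. Take $D=[\diag(t)\ \ 0]$, $H=\diag(t)^{-1}$ and $K=\diag(1,\varepsilon,\dots,\varepsilon)$. Both orders give the same $X$ and $K$, so a rule returns the same matrix $Q$. We have
\[
\Delta(Q^\star)-\Delta(Q)\ge(t_1-Q_{11})^2/t_1,\qquad \Delta(Q^\star)=t_1+O(\varepsilon).
\]
For one of the two values $t_1\in\{s_1,s_m\}$, we have $|1-Q_{11}/t_1|\ge\rho$. Now let $\varepsilon\downarrow0$.
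\end{proof}

This bound is lost as soon as one singular value of $D$ is small. Under isotropy in distribution, averages of the singular values $s_1\ge\dots\ge s_r$ of $D$ take the place of the extremes. For fixed $K$, define the efficiency of a rule by
\[
\eff(\cQ)\coloneqq\inf_{H\succ0}\frac{\E\,\Delta(\cQ(X))}{\E\,\Delta(Q^\star)} .
\]

\begin{theorem}\label{thm:loss}
Let Assumptions~\ref{as:model} and~\ref{as:iso} hold, and let $D$ be right invariant. For every $K$,
\begin{equation}\label{eq:eff}
\eff(\msgn_\mu)\ \ge\ \frac1M\sum_{i\le r}\mu_i\,\E s_i,\qquad
\eff(\bar\mu\msgn)\ \ge\ \frac{\bar\mu}M\sum_{i\le r}\E s_i .
\end{equation}
If $r=m$, then $H=I_m$ is a worst case for Newton--Muon, and
\begin{equation}\label{eq:effNM}
\max_{\eta\ge0}\ \eff(\eta\msgn)=\frac{1}{mM}\Big(\sum_{i\le m}\E s_i\Big)^2 .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $Q=\msgn_q(X)$. Replacing $D$ by $DP$ replaces $Q$ by $QP$, which has the same effect on $\Delta$ as replacing $K$ by $PKP^\top$. Averaging over a Haar matrix $P$ turns $K$ into $(\tr K/n)I_n$. We may therefore take $K=I_n$.

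Put $\bar h=\tr H/m$. Since $\E\Sigma_W=(M/m)I_m$, we have $\E\Delta(Q^\star)=\bar hM$. Also,
\[
\Delta(Q)=2\sum_{i\le r}q_i\sigma_i-\ip{H}{QQ^\top}.
\]
We apply von Neumann's inequality three times. First, $\ip{H}{QQ^\top}\le\sum_ih_iq_i^2$. Second, in the notation of Proposition~\ref{prop:pivot} and its proof, pairing $X$ with $\sum_{i\le r}q_io_ig_i^\top$ gives $\sum_iq_i\sigma_i\ge\sum_ih_iq_i\ell_i$.

Third, let $D=\sum_is_i\hat u_i\hat v_i^\top$ be an SVD. Multiplying on the left by an independent Haar matrix does not change the distribution of $D$, so we may assume that each $\hat u_i$ is uniform on the sphere given $s$. Pairing $X$ with $\sum_iq_i\hat u_i\hat v_i^\top$ gives
\begin{equation}\label{eq:third}
\E\sum_iq_i\sigma_i\ \ge\ \sum_iq_i\,\E\big[s_i\,\hat u_i^\top H\hat u_i\big]=\bar h\sum_iq_i\,\E s_i .
\end{equation}

Use the second bound for one copy of $\sum_iq_i\sigma_i$ and the third for the other. This yields
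\[
\E\Delta(Q)\ \ge\ \bar h\sum_{i\le r}q_i\,\E s_i+\sum_{i\le r}h_iq_i(\mu_i-q_i).
\]
The last sum is zero for $q=\mu$. For $q_i=\bar\mu$ it is nonnegative by Chebyshev's sum inequality, because $h_i$ and $\mu_i$ are both nonincreasing. This proves \eqref{eq:eff}.

If $r=m$ and $q_i=\eta$, then $\ip{H}{QQ^\top}=\eta^2m\bar h$. By \eqref{eq:third}, $\E\Delta(Q)\ge\bar h\,(2\eta\sum_i\E s_i-m\eta^2)$, with equality for $H=I_m$. Maximizing over $\eta$ gives \eqref{eq:effNM}.
\end{proof}

Consider again the spiked displacement of Section~\ref{sec:derivation}, taken to be right invariant. As $\delta\downarrow0$, the efficiency \eqref{eq:effNM} of Newton--Muon tends to $1/m$. The guarantee \eqref{eq:eff} for the weighted update tends to $\E|\theta_1|\ge\sqrt{2/(\pi m)}$. The weights can therefore also improve the loss decrease by an unbounded factor.

\subsection{Gaussian Displacement: Case Study}

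For a Gaussian displacement, Theorem~\ref{thm:loss} gives the optimal order for every shape.

\begin{corollary}[Efficiency for all shapes]\label{cor:gauss}
Let $D$ have independent $\mathcal N(0,1)$ entries, and fix any $K\succ0$.
\begin{enumerate}
\item[(i)] Both $\msgn_\mu$ and $\bar\mu\msgn$ have efficiency at least $\frac14\min\{1,\sqrt{n/m}\}$.
\item[(ii)] Every rule has efficiency at most $\min\{1,6\sqrt{n/m}\}$.
\item[(iii)] As $m=n\to\infty$, $\max_\eta\eff(\eta\msgn)\to64/(9\pi^2)\approx0.72$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
(i) Comparing the $\ell^1$ and $\ell^2$ norms of a Gaussian vector gives $\E\chi_k\ge\sqrt{2k/\pi}$. For an integer $a\ge r$, the average of $\sqrt{a},\sqrt{a-1},\dots,\sqrt{a-r+1}$ is at least $\frac23\sqrt a$. Hence $\bar\mu\ge\frac23\sqrt{2n/\pi}$.

Apply \eqref{eq:major} with identity curvature to $D$ if $m\le n$, and to $D^\top$ otherwise. This gives $\sum_i\E s_i\ge\frac23r\sqrt{2\max\{m,n\}/\pi}$. Since $M=r\max\{m,n\}$, the second bound in \eqref{eq:eff} is at least $\frac{8}{9\pi}\sqrt{n/\max\{m,n\}}$, and $\frac8{9\pi}>\frac14$. The first bound in \eqref{eq:eff} is at least the second, by Chebyshev's sum inequality.

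(ii) The efficiency never exceeds one, so we may assume $m>3n$. Let $H_0=\diag(I_{3n},\sqrt{n/m}\,I_{m-3n})$. Let $C$ be a standard Gaussian $m\times n$ matrix, with first $3n$ rows $C_1$ and remaining rows $C_2$. Put $A=C_1^\top C_1$ and $B=(n/m)C_2^\top C_2$.

The singular triples of $H_0C$ satisfy $\sigma_i^2=v_i^\top(A+B)v_i$ and $u_i^\top H_0u_i\ge v_i^\top Av_i/\sigma_i^2$. By Cauchy--Schwarz, $(v^\top Bv)^2\le(v^\top Av)(v^\top BA^{-1}Bv)$. Therefore
\[
\sum_{i\le n}\frac{\sigma_i^2}{u_i^\top H_0u_i}\ \le\ \sum_{i\le n}\frac{(v_i^\top(A+B)v_i)^2}{v_i^\top Av_i}\ \le\ \tr(A+2B+BA^{-1}B).
\]
The matrices $A$ and $B$ are independent. The standard Wishart moments \citep{muirhead1982} are
\[
\E\tr A=3n^2,\quad \E\tr B\le n^2,\quad \E A^{-1}=\frac{I_n}{2n-1},\quad \E\tr B^2=\frac{n^3(m-3n)(m-2n+1)}{m^2}\le n^3 .
\]
The trace above thus has expectation at most $6n^2$.

Take $H=OH_0O^\top$ and $D=OCP^\top$ with independent Haar matrices $O$ and $P$. Then $D$ is Gaussian and independent of $H$. By Lemma~\ref{lem:sym}(ii), the average over $H$ of $\E\Delta(\cQ(X))$ is at most $6n\tr K$. For every such $H$, we have $\E\Delta(Q^\star)=\tr H_0\,\tr K\ge\sqrt{mn}\,\tr K$. Dividing proves (ii).

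(iii) By the quarter-circle law \citep{marchenko1967}, the expected empirical distribution of the $s_i/\sqrt n$ converges to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. Its second moment equals one for every $n$, so its mean converges to $8/(3\pi)$. Substitute this into \eqref{eq:effNM}.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have replaced the exact isotropy behind Newton--Muon by a bound that holds for every displacement, and used that bound to solve two minimax problems. The matrix sign is optimal when the orientation of the displacement is adversarial. When the orientation is random, it is better to weight the singular directions by the expected Cholesky pivots. Several questions remain.

First, the weights depend on the distribution of the spectrum of $\Sigma_W$. In the Gaussian model only a scale is unknown, but in general there are $r$ numbers to specify. We have not studied how to learn them during training.

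Second, under isotropy in distribution our exact minimax result concerns the distance to the Newton step. For the loss decrease, we have determined the minimax value only up to a constant factor, and only in the Gaussian model. In particular, we do not claim that the weights improve on the constant $64/(9\pi^2)$.

Third, all our results concern a single step. Propositions~\ref{prop:pivot} and~\ref{prop:kant} and Theorem~\ref{thm:worst} apply at every iterate. Theorem~\ref{thm:main} cannot simply be iterated, because one step makes the displacement depend on $H$. One-step comparisons also need not predict the speed of a whole run \citep{gonon2026}.

Fourth, we assume an exact Kronecker model, exact gradients and an exact SVD, and we report no experiments. The least favorable curvature has an unbounded condition number, so better rules may exist when a moderate bound on it is known. Whether the weights help in training language models is an empirical question.

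\appendix

\section{Least Favorable Curvature}\label{app:lf}

This appendix proves Lemma~\ref{lem:lf}. Random rotations reduce any rule to a choice of singular values, and widely separated eigenvalues then determine the singular vectors.

\subsection{Random Rotations}

\begin{lemma}\label{lem:sym}
Let $(X_0,C,H_0)$ be random, where $X_0,C\in\R^{m\times n}$, $H_0\succ0$, $\E\|C\|_F^2<\infty$, and $X_0$ has rank $r$ with ordered SVD $\sum_{i\le r}\sigma_iu_iv_i^\top$. Let $O$ and $P$ be independent Haar orthogonal matrices, independent of this triple. Put $X=OX_0P^\top$, $D=OCP^\top$ and $H=OH_0O^\top$. Let $Q$ be any measurable function of $X$.
\begin{enumerate}
\item[(i)] With $\sigma=(\sigma_1,\dots,\sigma_r)$,
\[
\E\|Q-D\|_F^2\ \ge\ \E\|C\|_F^2-\sum_{i\le r}\E\Big[\big(\E[u_i^\top Cv_i\mid\sigma]\big)^2\Big].
\]
\item[(ii)] If $\E\ip{X_0}{H_0^{-1}X_0}<\infty$, then for every fixed $K\succ0$,
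\[
\E\big[2\ip{Q}{XK}-\ip{Q}{HQK}\big]\ \le\ \frac{\tr K}{n}\ \E\sum_{i\le r}\frac{\sigma_i^2}{u_i^\top H_0u_i}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Extend the SVD measurably to $X_0=U_0SV_0^\top$, with $U_0$ and $V_0$ square and orthogonal. Let $T\in\R^{m\times m}$ and $T'\in\R^{n\times n}$ be diagonal matrices of uniform random signs. Take $T_{ii}=T'_{ii}$ for $i\le r$, and let the signs otherwise be independent of each other and of everything else. Put $U=OU_0T$ and $V=PV_0T'$. Then $(U,V)$ is a pair of independent Haar matrices, independent of $(X_0,C,H_0,T,T')$. Since $TST'=S$,
\[
X=USV^\top,\qquad U^\top DV=T(U_0^\top CV_0)T',\qquad U^\top HU=T(U_0^\top H_0U_0)T .
\]
In particular, $Q$ is a function of $(U,V,\sigma)$.

For (i), averaging over the signs removes every entry of $U^\top DV$ except the first $r$ diagonal ones. Hence $U^\top\E[D\mid U,V,\sigma]\,V$ has entries $\E[u_i^\top Cv_i\mid\sigma]$ in these positions and zeros elsewhere. The claim follows because conditional expectation minimizes mean squared error.

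For (ii), the quantity in brackets is at most $\ip{X}{H^{-1}XK}$, which is integrable, so its expectation is well defined. Condition on $(U,V,X_0,C,H_0)$ and average over the signs. This replaces $H$ by a matrix $\bar H$ for which $U^\top\bar HU$ is the diagonal part of $U_0^\top H_0U_0$. Completing the square gives
\[
2\ip{Q}{XK}-\ip{Q}{\bar HQK}\ \le\ \ip{X}{\bar H^{-1}XK}=\sum_{i\le r}\frac{\sigma_i^2}{u_i^\top H_0u_i}\,(V^\top KV)_{ii}.
\]
Finally, $V$ is independent of $(X_0,H_0)$, and $\E(V^\top KV)_{ii}=\tr K/n$.
\end{proof}

\subsection{Widely Separated Eigenvalues}

Let $e_i$ denote the standard basis vectors of $\R^m$ or $\R^n$.

\begin{lemma}\label{lem:graded}
Let $H_0=\diag(h_1,\dots,h_m)\succ0$ with $h_{j+1}\le\varepsilon h_j$ for all $j$. Consider either of two cases:
\begin{enumerate}
\item[(a)] $X_0=H_0C$, where $C$ is a fixed triangular form;
\item[(b)] $X_0=H_0C\diag(\varepsilon,\dots,\varepsilon^n)$, where $C$ is a fixed matrix of rank $r$ whose leading principal minors of orders $1,\dots,r$ are nonzero.
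\end{enumerate}
As $\varepsilon\downarrow0$, the ordered singular vectors of $X_0$ satisfy $|e_i^\top u_i|\to1$ and $|e_i^\top v_i|\to1$ for $i\le r$. In case (a), also $\sigma_i/h_i\to C_{ii}$ and $u_i^\top Cv_i\to C_{ii}$. All limits are uniform in $H_0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:graded}]
Fix $k\le r$ and write $[k]=\{1,\dots,k\}$. Let $\wedge^kX_0$ be the matrix of $k\times k$ minors of $X_0$. Its largest singular value is $\sigma_1\cdots\sigma_k$, with singular vectors $u_1\wedge\dots\wedge u_k$ and $v_1\wedge\dots\wedge v_k$.

In case (a), divide $\wedge^kX_0$ by $h_1\cdots h_k$. Every row indexed by a set other than $[k]$ becomes $O(\varepsilon)$, uniformly in $H_0$. The first $k$ rows of $C$ vanish outside the first $k$ columns. So the only nonzero entry of row $[k]$ is $C_{11}\cdots C_{kk}$, in column $[k]$.

In case (b), divide also by $\varepsilon^{1+\dots+k}$. The entry in position $([k],[k])$ becomes the leading minor of $C$, and all other entries become $O(\varepsilon)$.

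In both cases the normalized matrix converges to a nonzero matrix with a single nonzero entry, in position $([k],[k])$. Its leading singular vectors therefore converge, up to sign, to $e_1\wedge\dots\wedge e_k$. Equivalently, the projectors $\sum_{i\le k}u_iu_i^\top$ and $\sum_{i\le k}v_iv_i^\top$ converge to $\sum_{i\le k}e_ie_i^\top$. Subtracting the statements for $k$ and $k-1$ proves the first claim.

In case (a), we also get $\sigma_1\cdots\sigma_k/(h_1\cdots h_k)\to C_{11}\cdots C_{kk}$ for each $k$, and hence $\sigma_i/h_i\to C_{ii}$. Finally, $|u_i^\top Cv_i|\to C_{ii}$ by the first claim, and $u_i^\top Cv_i=\sigma_iu_i^\top H_0^{-1}u_i$ is positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lf}]
Part (i) is contained in Lemma~\ref{lem:graded}. For part (ii), let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,1]$, independent of $C$. For $\tau>0$, put
\[
h_j=\exp\big(-\tau(2j+\xi_j)\big),\qquad H_0=\diag(h_1,\dots,h_m),
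\]
so that $h_{j+1}\le e^{-\tau}h_j$. Apply Lemma~\ref{lem:sym}(i) with $X_0=H_0C$. It suffices to prove that $\E[u_i^\top Cv_i\mid\sigma]\to\E C_{ii}$ in $L^2$ as $\tau\to\infty$. By Lemma~\ref{lem:graded} and dominated convergence, $u_i^\top Cv_i-C_{ii}\to0$ in $L^2$. It thus remains to show that
\begin{equation}\label{eq:noinfo}
\E[\varphi(C)\mid\sigma]\to0\ \text{ in }L^2\qquad\text{whenever }\E\varphi(C)=0\text{ and }\E\varphi(C)^2<\infty .
\end{equation}

Fix $C$ and $\xi_{r+1},\dots,\xi_m$. The vector $x=(\log h_1,\dots,\log h_r)$ is uniform on a cube $\mathcal C_\tau$ of side $\tau$. Let $\Psi(x)=(\log\sigma_1,\dots,\log\sigma_r)$. By Lemma~\ref{lem:graded}, for large $\tau$ the nonzero singular values are simple, and $\Psi(x)-x$ is bounded on $\mathcal C_\tau$ uniformly in $\tau$. The derivative of a simple singular value gives
\[
\frac{\partial\log\sigma_i}{\partial\log h_j}=\frac{u_i^\top e_je_j^\top X_0v_i}{\sigma_i}=(e_j^\top u_i)^2 .
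\]
Hence the Jacobian matrix of $\Psi$ tends to $I_r$, uniformly on the cube. Since the cube is convex, $\Psi$ is injective on it for large $\tau$.

It follows that $\Psi(x)$ has a density bounded by $(1+o(1))\tau^{-r}$ and supported within a bounded distance of $\mathcal C_\tau$. The part of this neighborhood outside $\mathcal C_\tau$ has volume $O(\tau^{r-1})$. So the total variation distance between the distribution of $\Psi(x)$ and the uniform distribution on $\mathcal C_\tau$ tends to zero.

Average over $C$ and $\xi_{r+1},\dots,\xi_m$, using bounded convergence. The joint distribution of $(C,\log\sigma)$ is then within total variation distance $d_\tau\to0$ of the product of the distribution of $C$ and the uniform distribution on $\mathcal C_\tau$.

Suppose first that $|\varphi|\le b$, and take a version of $\psi(\sigma)=\E[\varphi(C)\mid\sigma]$ with $|\psi|\le b$. Under the product distribution, $\varphi\psi$ has mean zero. Therefore
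\[
\E\psi(\sigma)^2=\E[\varphi(C)\psi(\sigma)]\le2b^2d_\tau\to0 .
\]
Bounded centered functions are dense among centered $L^2$ functions, and conditional expectation is a contraction on $L^2$. This proves \eqref{eq:noinfo}. Taking $\varphi(C)=C_{ii}-\E C_{ii}$ and $\tau$ sufficiently large completes the proof.
\end{proof}

\end{document}
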